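\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[numbers]{natbib}
\numberwithin{equation}{section}
\newtheorem{thm}{Theorem}
\newtheorem{lem}{Lemma}
\newtheorem{cor}{Corollary}
\newtheorem{prop}{Proposition}
\newcommand{\EE}{\mathbb E}
\newcommand{\PP}{\mathbb P}
\newcommand{\TT}{\mathbb T}
\newcommand{\cG}{\mathcal G}
\newcommand{\cL}{\mathcal L}
\newcommand{\cF}{\mathcal F}
\newcommand{\eps}{\varepsilon}

\begin{document}

\title{POWER: Posterior Weighted Refinement for Optimal Clustering\\ of a Mixture Multilayer Network with Very Sparse Layers}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
In the Mixture Multilayer Stochastic Block Model (MMLSBM), each of $L$ networks on $n$ common nodes follows one of $M$ block models, with edge probabilities of order $p$. Existing guarantees for the communities rely on clustering the layers first, which requires $n^2p\to\infty$. We remove this requirement.

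For fixed numbers of layer types and communities, we show that the optimal within-layer clustering error for type $m$ is $\exp\{-(I_m(\lambda)+o(1))nLp\}$. The constant $I_m(\lambda)$ is explicit, and $\lambda=\lim n^2p/2$ may be infinite, finite or, under an identifiability condition, zero. This gives the sharp threshold for exact recovery. We also find necessary and sufficient sparsity conditions for consistency. The upper bounds are attained by POWER, an algorithm that weights the layers instead of classifying them. For independently drawn community structures with nondegenerate connectivity, it runs in polynomial time and needs only $nLp\to\infty$, even if almost all layers are empty.
\end{abstract}

\section{Introduction}

A multilayer network records several kinds of relations among the same nodes, such as trade between countries in different commodities. Often the layers fall into a few types, and each type has its own communities. The Mixture Multilayer Stochastic Block Model (MMLSBM) of Jing, Li, Lyu and Xia \cite{twist} describes this situation. It poses two tasks: finding the type of each layer (between-layer clustering), and finding the communities of each type (within-layer clustering).

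Let $n$ be the number of nodes, $L$ the number of layers, and $p$ the order of the edge probabilities. The algorithm TWIST of \cite{twist} has errors of order $\log n/(nLp)$ when $L\le n$. Fan, Pensky, Yu and Zhang \cite{alma} proposed the alternating minimization algorithm ALMA, which allows $L>n$. Its within-layer error is bounded by a multiple of $\log^4(n+L)/(n\min(n,L)p)$. Later, Lyu, Li and Xia \cite{llx} found the sharp exponential rate of between-layer clustering for two types and $L=O(n)$. They also recover the communities exactly once $n\min(n,L)p\gtrsim\log^6 n$. Pensky \cite{pensky} obtained perfect between-layer clustering in a more general model, when $n\min(n,L)p$ and $n\sqrt L\,p$ exceed powers of $\log n$.

All these methods sort the layers into groups before looking for the communities of each group. Hence they need $n^2p\to\infty$, because a layer with a bounded number of edges cannot be classified reliably. A node, however, has about $nLp$ edges in total, and this number can be large while $n^2p$ is small. It is natural to ask whether the communities can be found when the layer types cannot, and at what cost.

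The present paper answers both questions. First, it determines the exact exponent of the within-layer error (Theorems \ref{thm:upper} and \ref{thm:lower}), and hence the constant in the threshold for exact recovery. If $n^2p\to\infty$, the exponent is the same as for known layer types. If $n^2p$ stays bounded, it can be strictly smaller, and it depends on the distribution of the posterior probabilities of the type of one layer. Second, the paper shows that consistent within-layer clustering is possible if and only if
\begin{equation}\label{eq:intro}
nLp\,\min(1,n^2p)^{s-1}\to\infty\qquad\text{and}\qquad L\min(1,n^2p)^{r}\to\infty ,
\end{equation}
where $s\in\{1,2\}$ and $r\le 2M-1$ are integers determined by the model (Theorem \ref{thm:pilot}). For the design used in the simulations of \cite{alma}, $r=s=1$, and \eqref{eq:intro} reduces to $nLp\to\infty$. Third, under the sparsity condition of \cite{alma} and for bounded model constants, our algorithm makes no errors at all with probability tending to one. It needs neither the tangent space assumption nor the warm start of that paper (Corollary \ref{cor:alma}).

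Several ingredients are borrowed. Refinement of a rough estimator by node-wise likelihood tests, and the reduction of a lower bound to such tests, follow \cite{gmzz,zz}. Our exponent is a Chernoff--Hellinger divergence in the sense of \cite{as}, for edges that carry labels as in \cite{yp}. The difference is that our label, a posterior probability vector, is computed from the other edges of the layer. The weights are those of an E-step of the EM algorithm \cite{dlr}. The identification of a mixture from small groups of observations follows \cite{vs}.

The results have limits. The numbers of types and communities are fixed, and the order of $p$ is known. The algorithm takes polynomial time except in one case: when summing the layers erases a distinction between nodes and $n\sqrt L\,p/\log(n+L)$ does not diverge, its initialization uses exhaustive search. Lei, Zhang and Zhu \cite{lzz} give low-degree evidence that, up to logarithmic factors, such an exception is unavoidable.

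Section \ref{sec:model} sets up the model, and Section \ref{sec:alg} presents the algorithm. Section \ref{sec:theory} states the guarantees and gives examples. Section \ref{sec:comp} compares them with earlier work. The proofs are in Section \ref{sec:app}, Appendix.

\section{Model framework}\label{sec:model}

Fix $M\ge2$ and $K_1,\dots,K_M\ge2$. Layer $l\in[L]$ has an unknown type $z(l)\in[M]$. Node $i\in[n]$ has an unknown \emph{profile}
\[
g_i=(g_{i,1},\dots,g_{i,M})\in\cG=[K_1]\times\dots\times[K_M],
\]
where $g_{i,m}$ is its community in the layers of type $m$. We observe symmetric adjacency matrices $A_1,\dots,A_L$ with zero diagonals. Their entries above the diagonal are independent, and
\begin{equation}\label{eq:model}
\PP\{A_l(i,j)=1\}=p\,B_{n,m}(g_{i,m},g_{j,m}),\qquad m=z(l).
\end{equation}
Here $p\in(0,1]$, and $B_{n,m}\in[0,1]^{K_m\times K_m}$ is symmetric. Types and profiles are deterministic. We consider sequences of models indexed by $n\to\infty$ in which $L\to\infty$, with no relation between the two rates.

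Let $\pi_n$ and $\alpha_n$ be the empirical distributions of the types and of the profiles, and put $\theta_n=(\pi_n,\alpha_n,B_n)$. For any such triple $\theta=(\pi,\alpha,B)$, profiles $u,v$ and a probability vector $w$ on $[M]$, write
\[
b_m(u,v)=B_m(u_m,v_m),\qquad b_w=\sum_m w_mb_m .
\]
Given $c_0>0$, let $\TT=\TT(c_0)$ be the compact set of triples such that, for all $m\ne m'$ and $k\neq k'$,
\begin{equation}\label{eq:class}
\begin{gathered}
\pi_m\ge c_0,\qquad \alpha\{u:u_m=k\}\ge c_0,\qquad \max_j|B_m(k,j)-B_m(k',j)|\ge c_0,\\
\sum_{u,v}\alpha_u\alpha_v\,[b_m(u,v)-b_{m'}(u,v)]^2\ge c_0 .
\end{gathered}
\end{equation}
Thus types and communities are not negligible and are distinct. The matrices $B_m$ may be singular or have zero entries, and different types may share communities.

\subsection{Notations}

We put
\[
d=nLp,\qquad \lambda_n=\binom n2p,\qquad \mu_n=\min(1,\lambda_n),\qquad Q=|\cG|,\qquad H=\{u\in\cG:\alpha_u>0\}.
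\]
A \emph{relabeling} permutes the types that have equal $K_m$, and the communities within each type. It acts on $\cG$ as a bijection. For an estimator $(\tilde z,\tilde g)$, the clustering errors are
\[
R_{BL}=L^{-1}\#\{l:\tilde z(l)\ne z(l)\},\qquad R_{WL}(m)=n^{-1}\#\{i:\tilde g_{i,m}\ne g_{i,m}\}.
\]
Upper bounds hold after one relabeling of the estimator, common to all the errors. Lower bounds hold for all relabelings at once. An estimator is \emph{consistent} if $\max_mR_{WL}(m)\to0$ in probability under the best relabeling. ``With high probability'' means with probability tending to one. The positive constants $c,C$ do not depend on $n$.

\section{Posterior Weighted Refinement (POWER)}\label{sec:alg}

The algorithm has two stages. A pilot estimator is computed from a small share of the layers by the method of moments. Each remaining layer then receives a vector of approximate posterior probabilities for its type, and each node is classified by a likelihood that uses these vectors.

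\medskip\noindent\textbf{Algorithm 1 (Pilot estimator).}
\emph{Input:} disjoint sets of layers $\cL,\cL'$; the numbers $M$, $K_m$, $p$, $c_0$; a moment order $\bar r$.
\begin{enumerate}
\item From the layers in $\cL$, compute a partition $\chi$ of the nodes into at most $2Q^2$ cells, as described in Section \ref{sec:init}. For an unordered pair $a$ of cells, let $E_a$ be the set of node pairs $\{i,j\}$ with $\{\chi(i),\chi(j)\}=a$.
\item For all $k\le\bar r$ and $a_1,\dots,a_k$, compute
\[
\hat T(a_1,\dots,a_k)=\frac1{|\cL'|\lambda_n^k}\sum_{l\in\cL'}\ \sum_{\substack{e_1\in E_{a_1},\dots,e_k\in E_{a_k}\\ \text{distinct}}}A_l(e_1)\cdots A_l(e_k).
\]
\item A \emph{candidate} consists of a map $f$ from cells to $\cG$ and of $\pi',B'$ whose entries are multiples of $1/\lceil\log n\rceil$. We require $(\pi',\alpha',B')\in\TT$, where $\alpha'$ is the empirical distribution of the $f(\chi(i))$. Its moments are
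\[
T(a_1,\dots,a_k)=\sum_m\pi'_m\prod_{j=1}^k\frac{|E_{a_j}|}{\binom n2}\,b'_m(f(a_j)).
\]
Find a candidate $(\hat f,\hat\pi,\hat B)$ that minimizes the largest of the differences $|\hat T-T|$.
\end{enumerate}
\emph{Output:} $\hat\pi$, $\hat B$ and $\hat g_i=\hat f(\chi(i))$. If there is no candidate, the output is arbitrary.

\medskip
Step 2 needs only the edge counts between cells, and Step 3 inspects $(\log n)^{O(1)}$ candidates.

\medskip\noindent\textbf{Algorithm 2 (POWER).}
\emph{Input:} $A_1,\dots,A_L$; $M$, $K_m$, $p$, $c_0$, $\bar r$; an integer $J\ge4$ and $\eta\in(0,1)$.
\begin{enumerate}
\item Split the layers at random into folds $\cL_1,\dots,\cL_J$, and the nodes into folds $V_1,\dots,V_J$, of sizes as equal as possible. Run Algorithm 1 on $(\cL_1,\cL_2)$.
\item For $l\notin\cL_1\cup\cL_2$ and a set $V$ of nodes, define a probability vector $\hat w_l^V$ by
\begin{equation}\label{eq:weights}
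\hat w^V_{l,m}\ \propto\ \hat\pi_m\exp\sum_{\{i,j\}\subset V}\Big[A_l(i,j)\log\big(\hat b_m(\hat g_i,\hat g_j)+J^{-1}\big)-p\,\hat b_m(\hat g_i,\hat g_j)\Big].
\end{equation}
\item For each $k\in[J]$, put $V=[n]\setminus V_k$ and $x_{lj}(u)=\hat b_{\hat w_l^V}(u,\hat g_j)+\eta$. For $i\in V_k$, set
\[
\tilde g_i=\arg\max_{u\in\cG}\sum_{l\notin\cL_1\cup\cL_2}\ \sum_{j\in V}\big[A_l(i,j)\log x_{lj}(u)-p\,x_{lj}(u)\big].
\]
\item For $l\notin\cL_1\cup\cL_2$, set $\tilde z(l)=\arg\max_m\hat w^{[n]}_{l,m}$. Classify the other layers in the same way with a second pilot, computed on $(\cL_3,\cL_4)$. Match the types of the two pilots by minimizing the total squared Frobenius distance between their matrices $(\hat b_m(\hat g_i,\hat g_j))_{i,j}$.
\end{enumerate}
\emph{Output:} $\tilde z$ and $\tilde g$.

\medskip
The estimated types $\tilde z$ are never used to find the communities.

\section{Theoretical guarantees}\label{sec:theory}

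\subsection{The limit of a single layer and the error exponent}

Let $\theta\in\TT$ and $\lambda\in[0,\infty)$. For an unordered pair of profiles $a=\{u,v\}$, put $\nu_a=2\alpha_u\alpha_v$ if $u\ne v$ and $\nu_a=\alpha_u^2$ if $u=v$. Draw $Z\sim\pi$. Given $Z=m$, let $N=(N_a)$ have independent Poisson coordinates with means $\lambda\nu_ab_m(a)$. This is the limiting law of the edge counts of one layer. The posterior distribution of $Z$ is the random vector $W$ with
\begin{equation}\label{eq:W}
W_m\ \propto\ \pi_m\prod_ab_m(a)^{N_a}e^{-\lambda\nu_ab_m(a)}\qquad(0^0=1).
\end{equation}
In particular, $W=\pi$ if $\lambda=0$. For $\lambda=\infty$, let $W$ be the point mass at $Z$.

For $0<t<1$, put $\varphi_t(x,y)=(1-t)x+ty-x^{1-t}y^t\ge0$, and define
\begin{equation}\label{eq:I}
D_\lambda(u,v)=\sup_{0<t<1}\EE\sum_{h\in\cG}\alpha_h\,\varphi_t\big(b_W(u,h),b_W(v,h)\big),\qquad
I_m(\lambda)=\min_{u,v\in\cG:\ u_m\ne v_m}D_\lambda(u,v).
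\end{equation}
For $\lambda=\infty$, the minimum is attained by profiles that differ only in coordinate $m$. So $I_m(\infty)$ is $\pi_m$ times the smallest Chernoff--Hellinger divergence between two communities of the $m$-th block model, as if the types were known.

\begin{lem}\label{lem:I}
The function $I_m$ is nondecreasing on $[0,\infty]$, and $I_m(\lambda)>0$ for every $\lambda>0$.
\end{lem}

\subsection{Assumptions}

We first define the integers in \eqref{eq:intro}. Put $s=1$ if the matrix $(b_\pi(u,v))_{u,v\in H}$ has distinct rows, and $s=2$ otherwise. Thus $s=2$ means that two profiles look alike after the layers are summed.

The integer $r$ says how many edges have to be seen together in one layer. Let $\theta'=(\pi',\alpha',B')\in\TT$, and let $\gamma$ be a distribution on $\cG\times\cG$ with marginals $\alpha$ and $\alpha'$. Call $(\theta',\gamma)$ a \emph{$k$-match} of $\theta$ if
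\begin{equation}\label{eq:match}
\sum_m\pi_m\prod_{j=1}^{q}b_m(u^j,v^j)=\sum_m\pi'_m\prod_{j=1}^{q}b'_m(u'^j,v'^j)
\end{equation}
for all $q\le k$ and all pairs $(u^j,u'^j)$, $(v^j,v'^j)$ in the support of $\gamma$. A match \emph{preserves communities} if, after a relabeling of the primed model, $u=u'$ on the support of $\gamma$. It is \emph{trivial} if this relabeling can be chosen so that also $\theta'=\theta$. Let $r$ be the least $k\ge1$ for which every $k$-match preserves communities. Let $r_*$ be the least $k\geq 1$ for which every $k$-match is trivial.

\begin{lem}\label{lem:r}
{\rm(a)} Always $r\le r_*\le2M-1$. If $b_1,\dots,b_M$ are linearly independent on $H\times H$, then $r_*\le3$.

{\rm(b)} Suppose that $H=\cG$ and that each bilinear form $x^TB_my$ is nondegenerate on the vectors whose coordinates sum to zero. Then $r=s=1$.
\end{lem}

Part (a) is a version of results in \cite{vs}. Part (b) applies, for instance, when the $M$ community structures are drawn independently and the matrices $B_m$ are positive definite. Our assumptions are as follows.

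\medskip
\noindent\textbf{(C1).} $\lambda_n\to\lambda\in[0,\infty]$ and $\theta_n\to\theta$, where $\theta$ satisfies \eqref{eq:class} with strict inequalities.

\smallskip\noindent\textbf{(C2).} $d\,\mu_n^{s-1}\to\infty$.

\smallskip\noindent\textbf{(C3).} $L\mu_n^{\bar r}\to\infty$, where $\bar r$ is the order used in Algorithm 1.

\medskip
Any sequence with $\theta_n\in\TT(2c_0)$ satisfies (C1) along a subsequence. If $\lambda>0$, then (C2) says only that $nLp\to\infty$, and (C3) holds automatically, so one may take $\bar r=2M-1$.

In Step 1 of Algorithm 1 we use the spectral initialization of Section \ref{sec:init} whenever
\begin{equation}\label{eq:poly}
s=1\qquad\text{or}\qquad n\sqrt L\,p/\log(n+L)\to\infty .
\end{equation}
The running time is then polynomial in $n$ and $L$. Otherwise we use the exhaustive initialization.

\subsection{Convergence of the pilot estimator}

The first theorem shows that the pilot is consistent under the weakest possible sparsity conditions.

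\begin{thm}\label{thm:pilot}
{\rm(a)} Assume {\rm(C1)--(C3)} with $\bar r\ge r$. Then the pilot $\hat g$ is consistent. If $\bar r\ge r_*$, then, under the same relabeling, also $\hat\pi\to\pi$ and $\hat B\to B$ in probability.

{\rm(b)} Let $\theta\in\TT$. If $d\mu_n^{s-1}\not\to\infty$, then every estimator is inconsistent on some sequence of models with $\theta_n\to\theta$. If $L\mu_n^r\not\to\infty$, then there is $\theta'\in\TT$ such that every estimator is inconsistent on some sequence with $\theta_n\to\theta$ or $\theta_n\to\theta'$.
\end{thm}

\subsection{Errors of between-layer and within-layer clustering}

Put $I_{BL}=\min_{m\ne m'}\sup_t\sum_{u,v}\alpha_u\alpha_v\varphi_t(b_m(u,v),b_{m'}(u,v))$. The main result consists of parts (b) of the next two theorems.

\begin{thm}\label{thm:upper}
Assume {\rm(C1)--(C3)} with $\bar r\ge r_*$, and let $\eps>0$. Fix $\eta$ small enough and then $J$ large enough, depending only on $\eps,\theta,\lambda$ and $c_0$. With high probability, the output of POWER satisfies the following.

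{\rm(a) [Between-layer clustering]} If $\lambda<\infty$, then $R_{BL}\le1-\EE\max_mW_m+\eps$. If $\lambda=\infty$, then $R_{BL}\le\exp\{-(I_{BL}-\eps)\lambda_n\}$.

{\rm(b) [Within-layer clustering]} For every $m\in[M]$,
\begin{equation}\label{eq:upper}
R_{WL}(m)\le\exp\{-(I_m(\lambda)-\eps)\,nLp\}.
\end{equation}
If $\lambda=0$ and $H=\cG$, then {\rm(b)} holds already for $\bar r\ge r$.
\end{thm}

\begin{thm}\label{thm:lower}
Let $\theta\in\TT$, $\lambda_n\to\lambda\in[0,\infty]$ and $\eps>0$, and consider any estimator.

{\rm(a)} If $\lambda<\infty$, there is a sequence of models with $\theta_n\to\theta$ on which $R_{BL}\ge1-\EE\max_mW_m-\eps$ with high probability.

{\rm(b)} Let $m\in[M]$, $d\to\infty$ and $(I_m(\lambda)+\eps)d\le\log n$. There is a sequence of models with $\theta_n\to\theta$ on which, with high probability,
\[
R_{WL}(m)\ge\exp\{-(I_m(\lambda)+\eps)\,nLp\}.
\]
\end{thm}

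These are local minimax bounds; in particular, a vanishing fraction of the nodes may have profiles outside $H$. The upper restriction on $d$ says only that the lower bound is at least $1/n$. Since $R_{WL}(m)$ is a multiple of $1/n$, the two theorems give the following threshold.

\begin{cor}\label{cor:exact}
Assume the conditions of Theorem \ref{thm:upper}{\rm(b)} and $I_m(\lambda)>0$. If $\liminf nLp\,I_m(\lambda)/\log n>1$, then POWER, with suitable $\eta$ and $J$, recovers the communities of type $m$ exactly with high probability. If $\limsup nLp\,I_m(\lambda)/\log n<1$, then every estimator fails to do so with high probability on some sequence with $\theta_n\to\theta$.
\end{cor}

For $\lambda<\infty$ we have $\EE\max_mW_m<1$, because a layer of any type may be empty. So, for $0<\lambda<\infty$, a fixed fraction of the layers is misclassified however many layers there are. Yet exact recovery of the communities sets in at $L\sim n\log n/(2\lambda I_m(\lambda))$.

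\medskip\noindent\textbf{Sketch of the proof.} The weights used for node $i$ do not involve its edges in the layers being weighted, so a Chernoff bound applies conditionally on them. The exponent of this bound is affine in the true edge probabilities $b_{z(l)}$. Averaging over the layers therefore replaces $b_Z$ by $\EE(b_Z\mid W)=b_W$, which gives \eqref{eq:I}. For the lower bound, the difficulty is that the hidden types make the nodes dependent. We construct many nodes whose possible edges lie in pairwise different layers, and these nodes are conditionally independent.

\subsection{Discussion of theoretical guarantees}

\subsubsection{Examples}

\textbf{Independent communities.} Under the conditions of Lemma \ref{lem:r}(b), take $\bar r=1$ if $\lambda=0$, and $\bar r=2M-1$ otherwise. Since $L\lambda_n=d(n-1)/2$, both (C2) and (C3) follow from $nLp\to\infty$. Also $I_m(0)>0$, because $s=1$ and $H=\cG$. Hence a positive and optimal exponent is attained in polynomial time whenever consistency is possible at all.

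\medskip\noindent\textbf{The cost of unknown types.} Let $M=K_1=K_2=2$, let $\pi$ and $\alpha$ be uniform, and let both $B_m$ have diagonal entries $q_1$ and off-diagonal entries $q_0$, where $q_1>q_0>0$. Put $q=q_0+(q_1-q_0)W_1$. By symmetry, $t=1/2$ is optimal in \eqref{eq:I}, and $W_1$ and $W_2$ have the same law. Profiles that differ in one coordinate give $\frac14\EE[(\sqrt{q_1}-\sqrt q)^2+(\sqrt q-\sqrt{q_0})^2]$. Profiles that differ in both give at least $\frac14(\sqrt{q_1}-\sqrt{q_0})^2$. Therefore
\[
I_m(\lambda)=\tfrac14(\sqrt{q_1}-\sqrt{q_0})^2-\tfrac12\,\EE\big[(\sqrt{q_1}-\sqrt q)(\sqrt q-\sqrt{q_0})\big].
\]
The first term is $I_m(\infty)$, and the expectation is positive for every finite $\lambda$. As $q_0/q_1\to1$, the ratio $I_m(0)/I_m(\infty)$ tends to $1/2$.

\medskip\noindent\textbf{Both conditions in \eqref{eq:intro} matter.} Let $M=2$, $K_1=K_2=3$ and $\pi=(\frac12,\frac12)$. Let $H$ consist of four equally frequent profiles, on which
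\[
b_1=\tfrac12\{\mathbf{11}^T+\mathrm{diag}(0,0,1,1)\},\qquad b_2=\tfrac12\{\mathbf{11}^T+\mathrm{diag}(1,1,0,0)\}.
\]
Then $s=1$. Exchanging the second and third profiles preserves $b_\pi$ and changes the communities, so $r\ge2$. In a 2-match, equality of means and covariances forces $b'_m=b_\pi+t_m(b_1-b_2)$ with $t_1\neq t_2$. This matrix has at most three distinct rows only for $t_m=\pm\frac12$. Hence $r=2$, and consistency is possible exactly when $p\gg (nL)^{-1}+(n^2\sqrt L)^{-1}$.

\medskip
Two cases with $\lambda=0$ remain open. If $I_m(0)=0$, Theorem \ref{thm:pilot} settles consistency, but we do not find the rate. If $H\neq\cG$ and $L\mu_n^{r}\to\infty$ while $L\mu_n^{r_*}$ stays bounded, we prove consistency but not \eqref{eq:upper}.

\subsubsection{Initialization}\label{sec:init}

Call a partition $\chi$ \emph{almost pure} if there is a map $f_0$ from its cells to $\cG$ such that $g_i=f_0(\chi(i))$ for all but $o_P(n)$ nodes. A profile may be spread over several cells, so $|H|$ need not be known.

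\medskip\noindent\textbf{Spectral initialization.} To \emph{cluster} a symmetric matrix, we take its best approximation of rank $Q$ and split the rows into $Q$ groups by a constant-factor approximation to $K$-means. For fixed $Q$, this takes polynomial time. We do it in two ways and return the common refinement of the results.
\begin{enumerate}
\item[(i)] Keep each edge of the layers in $\cL$ independently with probability $\omega=\min(1,d^{-1}\log n)$. Form the union of the kept edges, delete the edges at nodes of degree above $2\omega d$, and cluster the adjacency matrix.
\item[(ii)] Split the nodes at random into halves $U,U'$. Cluster $\sum_{l\in\cL}A_l(U,U')A_l(U,U')^T$ with its diagonal set to zero. Do the same with $U$ and $U'$ exchanged, obtaining $2Q$ cells in all.
\end{enumerate}
The first method is the regularized spectral clustering of \cite{llv}. The second is a variant of the bias-adjusted method of \cite{leilin}.

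\medskip\noindent\textbf{Exhaustive initialization.} For a product set $S=S_1\times\dots\times S_4\subset[n]^4$, let $\lambda_n^2Y_l(S)$ be the number of $(i_1,\dots,i_4)\in S$ such that $\{i_1,i_2\}$ and $\{i_3,i_4\}$ are distinct edges of layer $l$. Minimize
\begin{equation}\label{eq:cut}
\max_S\bigg|\frac1{|\cL|}\sum_{l\in\cL}Y_l(S)-\frac4{n^4}\sum_{(i_1,\dots,i_4)\in S}\Gamma'(\chi(i_1),\dots,\chi(i_4))\bigg|
\end{equation}
over $\chi:[n]\to[Q]$ and over arrays $\Gamma'$ whose entries are multiples of $1/\lceil\log n\rceil$ in $[0,1]$.

\begin{prop}\label{prop:init}
Assume {\rm(C1)}, and let $\cL$ be one of the folds. The spectral partition is almost pure if $d\to\infty$ and \eqref{eq:poly} holds. The exhaustive partition is almost pure if $d\mu_n\to\infty$.
\end{prop}

\section{Comparison with existing results}\label{sec:comp}

The table lists within-layer guarantees for fixed model constants. In the last row, the stated condition is for the models of Lemma \ref{lem:r}(b), and for every model satisfying (C1) with $\lambda>0$.

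\begin{center}\small
\begin{tabular}{llll}
\hline
Method & Range & Sparsity & $R_{WL}(m)$\\ \hline
TWIST \cite{twist} & $L\le n$ & at least $nLp\gtrsim\log^4n$ & $O(\log n/(nLp))$\\
ALMA \cite{alma} & any $L$ & \eqref{eq:alma} below & $O(\log^4(n+L)/(n\min(n,L)p))$\\
Lyu et al.\ \cite{llx} & $M=2$, $L=O(n)$ & $n\min(n,L)p\gtrsim\log^6n$ & $0$\\
POWER & any $L\to\infty$ & $nLp\to\infty$ & $\exp\{-(I_m(\lambda)-\eps)nLp\}$\\ \hline
\end{tabular}
\end{center}

By Corollary \ref{cor:exact}, exact recovery begins at $nLp\sim\log n/I_m(\lambda)$, below the range of all three earlier results. Theorem 1 of \cite{alma} requires
\begin{equation}\label{eq:alma}
p\ge c\max\Big\{\frac{\log^6(n+L)}{n\min(n,L)},\ \frac{\log(n+L)}{n+L}\Big\}.
\end{equation}
Its constants also involve $\kappa_0$, the condition number of the Gram matrix of the matrices $\sqrt{L_m}P_m$. Here $L_m$ is the number of layers of type $m$, and $P_m(i,j)=pB_{n,m}(g_{i,m},g_{j,m})$.

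\begin{cor}\label{cor:alma}
Suppose that the proportions of all types and communities, and the smallest singular values of all $B_{n,m}$, are bounded away from zero. Suppose that $\kappa_0$ is bounded and that \eqref{eq:alma} holds. Then there are $c_0,\eta,J$, depending only on these bounds and on $M,K_m$, such that POWER with $\bar r=2M-1$ and spectral initialization has $R_{BL}=0$ and $\max_mR_{WL}(m)=0$ with high probability.
\end{cor}

Thus, for bounded model constants, both bounds in Theorem 2 of \cite{alma} can be replaced by zero, without Assumption (A1) of that paper or a good starting point. On the other hand, \cite{alma} and \cite{twist} allow $M$ and $K_m$ to grow, which we do not. Their algorithms are also practical, whereas our search over candidates is meant to establish what is attainable.

The between-layer exponent for $\lambda=\infty$ is included for completeness. For $p\to0$ it is the Chernoff exponent that \cite{llx} obtained for $M=2$ and $L=O(n)$. Exponential rates for nodes are known in other multilayer models, where the communities are common to all layers \cite{pc} or are random perturbations of common ones \cite{clm}. The threshold $nLp\to\infty$ was found in \cite{lzz} for one model with $s=2$, under the assumption $n^2p\to\infty$. We know of no earlier guarantee for the communities of the individual types of an MMLSBM when $n^2p$ is bounded.

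\section{Appendix}\label{sec:app}

The number $J$ is fixed and $n,L\to\infty$. Hence the distributions of types and profiles within each random fold or half converge in probability to $\pi$ and $\alpha$. We condition on the splits throughout. When we condition on a quantity that converges in probability, we restrict to events of high probability on which it converges at a deterministic rate, and argue along an arbitrary sequence of outcomes in these events. We write $b_{n,m}(u,v)=B_{n,m}(u_m,v_m)$.

Two facts are used repeatedly. First, by \eqref{eq:class},
\begin{equation}\label{eq:sep}
b_m(u,h)=b_m(v,h)\ \text{ for all }h\in H\qquad\Longleftrightarrow\qquad u_m=v_m .
\end{equation}
Second, let $X$ be the number of edges of a layer, and $(X)_k=X(X-1)\cdots(X-k+1)$. Then $\EE(X)_j\le\lambda_n^j$, and $(X)_k^2$ is a fixed linear combination of the $(X)_j$ with $k\le j\le2k$. Hence
\begin{equation}\label{eq:fact}
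\EE\big[\lambda_n^{-k}(X)_k\big]^2\le C\mu_n^{-k}.
\end{equation}

\subsection{Proof of Theorem \ref{thm:pilot}}

\subsubsection{Step 1: Convergence of the pilot}

By (C2) and Proposition \ref{prop:init}, $\chi$ is almost pure, with some map $f_0$. Condition on $\chi$, which is independent of the layers in $\cL'$. The map $f_0$, together with grid points that tend to $\pi$ and $B$, is a candidate for large $n$, since the inequalities in (C1) are strict. Denote its moments by $T_0$.

Tuples of node pairs that contain a repeated pair, or a node with $g_i\neq f_0(\chi(i))$, form a vanishing fraction of all tuples. So $\EE\hat T=T_0+o(1)$. By \eqref{eq:fact} and (C3), $\mathrm{Var}\,\hat T\le C/(L\mu_n^{\bar r})\to0$. There are boundedly many moments, so the moments of the minimizer differ from $T_0$ by $o_P(1)$.

Take any subsequence of outcomes. Pass to a further one along which $f_0$ and $\hat f$ are constant, the cell proportions converge to a distribution $\beta$, and $(\hat\pi,\hat B)\to(\pi',B')$. Let $\gamma$ be the law of $(f_0(x),\hat f(x))$ for $x\sim\beta$, and let $\alpha'$ be its second marginal. Then $\theta'=(\pi',\alpha',B')\in\TT$, since $\TT$ is closed. For cells with positive $\beta$-mass, the factors $|E_a|/\binom n2$ have positive limits. Canceling them in the equality of the limiting moments gives \eqref{eq:match}. Thus $(\theta',\gamma)$ is an $\bar r$-match.

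If $\bar r\ge r$, this match preserves communities, so $\hat g_i=g_i$ for all but $o(n)$ nodes after relabeling. If $\bar r\ge r_*$, also $\theta'=\theta$. As the subsequence was arbitrary, (a) follows. The case $q=1$ of \eqref{eq:match} also shows that, after relabeling,
\begin{equation}\label{eq:mean}
\hat b_{\hat\pi}\to b_\pi\ \text{ on }H\times H\ \text{ in probability, whenever }\bar r\ge r .
\end{equation}

\subsubsection{Step 2: Tools for the lower bounds}

We use priors under which $\theta_n$ converges in probability, and under which the types are independent with the limiting distribution. If an event has probability at least $c$ under such a prior, then it has probability at least $c-o(1)$ under some deterministic sequence of models with the same limit. So it suffices to prove lower bounds under the prior.

For a random graph $G$ on $[n]$, inclusion--exclusion gives $\PP(G=E)=\sum_{F\supset E}(-1)^{|F\setminus E|}\PP(F\subset G)$. Summing over edge sets $E$, we obtain, for any two random graphs,
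\begin{equation}\label{eq:tv}
\mathrm{TV}(G,G')\le\sum_F2^{|F|}\,\big|\PP(F\subset G)-\PP(F\subset G')\big|.
\end{equation}
For a layer with a random type and matrices $B_m$, we have $\PP(F\subset G)=p^{|F|}\sum_m\pi_m\prod_{\{i,j\}\in F}b_m(g_i,g_j)$. Call $1-\mathrm{TV}$ the \emph{overlap}. If two laws of a layer are at distance at most $\delta$, then coupling the layers one by one shows that their $L$-fold products have overlap at least $(1-\delta)^L$.

\subsubsection{Step 3: Necessity of the first condition}

Work along a subsequence on which $d\mu_n^{s-1}$ is bounded, and take $B_n=B$. Choose $u\ne v$ in $H$, with $b_\pi(u,\cdot)=b_\pi(v,\cdot)$ on $H$ if $s=2$. Consider two assignments of profiles in $H$ that differ only in that node $i$ has profile $u$ or $v$. We claim that, along a further subsequence, the two laws of the data have overlap at least $c$.

If $d$ is bounded, the edges away from $i$ have the same law in both models. Given these edges, $i$ is isolated in all layers with probability at least $(1-p)^{nL}\ge c$. Otherwise $s=2$, and we may assume that $\lambda_n\to0$ and $d\lambda_n$ is bounded. The terms of \eqref{eq:tv} vanish unless $F$ has at least two edges, one of which is at $i$. So the distance for one layer is at most
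\[
\sum_{k\ge2}2np\,\frac{(2\lambda_n)^{k-1}}{(k-1)!}\le Cnp\lambda_n ,
\]
and the overlap is at least $(1-Cd\lambda_n/L)^L\ge c$. This proves the claim.

Now give independent uniform profiles in $\{u,v\}$ to a set $S$ of $\lfloor n\min(\alpha_u,\alpha_v)\rfloor$ nodes. Fix the other profiles in $H$ so that $\alpha_n\to\alpha$ in probability. Every element of $H$ then occurs at least $cn$ times outside $S$. By the claim, any rule makes at least $c|S|/2$ errors on $S$ in expectation, even if it knows the profiles outside $S$.

Suppose that an estimator is consistent, with best relabeling $\rho_0$. Let $\rho_1$ be the relabeling under which it agrees best with the known profiles outside $S$. With high probability, $\rho_1\rho_0^{-1}$ fixes every element of $H$. So the estimator relabeled by $\rho_1$ makes $o_P(n)$ errors on $S$, a contradiction.

\subsubsection{Step 4: Necessity of the second condition}

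Work along a subsequence on which $L\mu_n^r$ is bounded. Then $\lambda_n\to0$. If $r=1$, then $d\to0$ and Step 3 applies. Otherwise, take an $(r-1)$-match $(\theta',\gamma)$ that does not preserve communities. Give the nodes pairs $(g_i,g_i')$ from the support of $\gamma$, with empirical distribution tending to $\gamma$. Compare the models $(\pi,g,B)$ and $(\pi',g',B')$.

By \eqref{eq:match}, the terms of \eqref{eq:tv} with $|F|<r$ vanish. The distance for one layer is thus at most $\sum_{k\ge r}(2\lambda_n)^k/k!\le C/L$, and the laws of the data have overlap at least $c$. But $g$ differs from every relabeling of $g'$ on at least $cn$ nodes. No estimator is therefore consistent for both. \qed

\subsection{Proof of Theorem \ref{thm:upper}}

Condition on the first pilot, relabeled as in Theorem \ref{thm:pilot}(a). The layers outside $\cL_1\cup\cL_2$, which we call \emph{test layers}, are independent of it.

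\subsubsection{Step 1: A testing inequality}

Put $\Psi_t(q,x,y)=t(y-x)+q-q(y/x)^t$. Let $X_e$ be independent Bernoulli variables with means $pq_e$, and let $x_e,y_e>0$ be constants. Since $\EE(y_e/x_e)^{tX_e}\le\exp\{pq_e((y_e/x_e)^t-1)\}$, Markov's inequality gives, for every real $\zeta$,
\begin{equation}\label{eq:test}
\PP\Big\{\sum_e\big[X_e\log(y_e/x_e)-p(y_e-x_e)\big]\ge-\zeta\Big\}\le\exp\Big\{t\zeta-p\sum_e\Psi_t(q_e,x_e,y_e)\Big\}.
\end{equation}
For $x,y\in[0,1]$ and $\delta>0$, we have $x\{(y+\delta)/(x+\delta)\}^t\le x^{1-t}(y^t+\delta^t)$. Hence
\begin{equation}\label{eq:shift}
\Psi_t(x,x+\delta,y+\delta)\ge\varphi_t(x,y)-\delta^t .
\end{equation}
Note also that $\varphi_{1/2}(x,y)\ge(x-y)^2/8$ on $[0,1]^2$.

\subsubsection{Step 2: The weights and the between-layer error}

Let $V=[n]$ or $V=[n]\setminus V_k$, and put $\tau=\lim|V|/n\in\{1,1-1/J\}$. We show the following.
\begin{quote}
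$(*)$ The empirical distribution of $(z(l),\hat w_l^V)$ over the test layers converges weakly, in probability, to the law of a pair $(Z,W^J)$. As $J\to\infty$, this pair converges in law to $(Z,W)$.
\end{quote}

\emph{Case $\lambda=\infty$.} Let $z(l)=m\neq m'$, and fix $\zeta\ge0$. By \eqref{eq:test}, \eqref{eq:shift} and $\hat\pi_m\ge c_0$,
\begin{equation}\label{eq:layer}
\PP\{\hat w^V_{l,m'}\ge e^{-\zeta}\hat w^V_{l,m}\}\le\frac{e^{\zeta}}{c_0}\exp\Big\{-\tau^2\lambda_n\Big[\sum_{u,v}\alpha_u\alpha_v\varphi_t(b_m(u,v),b_{m'}(u,v))-J^{-t}+o(1)\Big]\Big\},
\end{equation}
uniformly in $l$. For $t=1/2$, the sum is at least $c_0/8$. So for $J\ge256/c_0^2$ the bound tends to zero for every $\zeta$, and $(*)$ holds with $W^J=W$. Next take $V=[n]$, $\zeta=0$, a nearly optimal $t$ for each pair $(m,m')$, and a large $J$. Each test layer is then misclassified with probability at most $C\exp\{-(I_{BL}-\eps/2)\lambda_n\}$. Markov's inequality gives (a) for the test layers.

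\emph{Case $\lambda<\infty$.} Let $N_{l,a}$ be the number of edges $\{i,j\}\subset V$ of layer $l$ with $\{\hat g_i,\hat g_j\}=a$. These counts are independent. Each is a sum of independent Bernoulli variables with parameters at most $p\to0$, and its mean tends to $\tau^2\lambda\nu_ab_{z(l)}(a)$. So the law of $N_l$, which depends only on $z(l)$, converges in total variation to the corresponding Poisson law. By \eqref{eq:weights}, $\hat w_l^V=F_n(N_l)$, where $F_n$ converges pointwise to the function $F^J$ given by
\[
F^J_m(x)\ \propto\ \pi_m\prod_a\big(b_m(a)+J^{-1}\big)^{x_a}e^{-\tau^2\lambda\nu_ab_m(a)}.
\]
The law of large numbers gives the first part of $(*)$. As $J\to\infty$, the Poisson laws converge in total variation to those of $N$. Moreover, $F^J(x)\to F(x):=\PP(Z=\cdot\mid N=x)$ whenever $\PP(N=x)>0$. This gives the second part.

For (a), take $V=[n]$ and a finite set of such $x$ that has probability at least $1-\eps/2$. For large $J$, and then large $n$, every maximizing coordinate of $F_n(x)$ also maximizes $F(x)$ on this set. So the fraction of correctly classified test layers is at least $\EE\max_mW_m-\eps/2-o_P(1)$.

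In both cases, the same argument applies to the layers in $\cL_1\cup\cL_2$ and the second pilot. By Theorem \ref{thm:pilot}(a) and the last inequality in \eqref{eq:class}, the types of the two pilots are matched correctly with high probability. This proves (a).

\subsubsection{Step 3: The within-layer error}

Fix $k$, let $V=[n]\setminus V_k$, and condition also on the edges inside $V$. The numbers $x_{lj}(u)$ are now constants. The variables $A_l(i,j)$ with $i\in V_k$, $j\in V$ and $l$ a test layer keep their original law. By \eqref{eq:test}, a node of $V_k$ with profile $u$ is assigned the profile $v\neq u$ with probability at most $\exp\{-d\Lambda_k(u,v)\}$, where
\[
\Lambda_k(u,v)=\frac1{nL}\sum_{l\text{ test}}\ \sum_{j\in V}\Psi_t\big(b_{n,z(l)}(u,g_j),\,x_{lj}(u),\,x_{lj}(v)\big).
\]
This quantity does not depend on the node. The function $\Psi_t$ is bounded and uniformly continuous on $[0,1]\times[\eta,2]^2$. So Theorem \ref{thm:pilot}(a) and $(*)$ show that $\Lambda_k(u,v)$ converges in probability to
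\begin{equation}\label{eq:limit}
\Big(1-\frac2J\Big)\Big(1-\frac1J\Big)\,\EE\sum_h\alpha_h\Psi_t\big(b_Z(u,h),\,b_{W^J}(u,h)+\eta,\,b_{W^J}(v,h)+\eta\big).
\end{equation}
As $J\to\infty$, the factors in front tend to one and $W^J$ is replaced by $W$. Now $\Psi_t$ is affine in its first argument, and $\EE(b_Z\mid W)=b_W$. By \eqref{eq:shift}, the limit of \eqref{eq:limit} is therefore at least
\[
\EE\sum_h\alpha_h\varphi_t\big(b_W(u,h),b_W(v,h)\big)-\eta^t .
\]

Choose a nearly optimal $t$ for each pair $(u,v)$, then a small $\eta$, and then a large $J$. With high probability, $\Lambda_k(u,v)\ge D_\lambda(u,v)-\eps/2$ for all $u\neq v$. On this event, the conditional expected number of $i\in V_k$ with $\tilde g_{i,m}\ne g_{i,m}$ is at most $Q|V_k|\exp\{-(I_m(\lambda)-\eps/2)d\}$. Since $d\to\infty$, Markov's inequality and a union bound over $k$ and $m$ give \eqref{eq:upper}.

Finally, let $\lambda=0$, $H=\cG$ and $\bar r\ge r$. All but $o_P(L)$ layers have no edges inside $V$, and for these $\hat w_l^V=\hat\pi+o(1)$. By \eqref{eq:mean}, they have $x_{lj}(u)=b_\pi(u,\hat g_j)+\eta+o(1)$. So $\Lambda_k(u,v)$ still converges to \eqref{eq:limit}, with $W^J=\pi$, and the rest of the argument is unchanged. \qed

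\subsection{Proof of Theorem \ref{thm:lower}}

As in the proof of Theorem \ref{thm:pilot}, we may use a prior with independent types drawn from $\pi$.

For (a), fix $B_n=B$ and profiles with $\alpha_n\to\alpha$. Let $n_a$ be the number of node pairs with profiles $a$, and let $N_{l,a}$ be the number of edges among them in layer $l$. Given the data, the types are independent, with distributions
\begin{equation}\label{eq:post}
w_{l,m}\ \propto\ \pi_m\prod_ab_{n,m}(a)^{N_{l,a}}\{1-p\,b_{n,m}(a)\}^{n_a-N_{l,a}}.
\end{equation}
The vectors $w_l$ are i.i.d., and they converge in law to $W$ by the Poisson approximation used above. By Hoeffding's inequality, for each relabeling the fraction of correct labels is at most $L^{-1}\sum_l\max_mw_{l,m}+o_P(1)$. This proves (a). We turn to (b) and write $I=I_m(\lambda)$.

\subsubsection{Step 1: The prior}

Let $u,v$ attain the minimum in \eqref{eq:I}. Let $B_{n,m}$ be the entrywise maximum of $B_m$ and $1/d$. Give independent uniform profiles in $\{u,v\}$ to a set $S$ of $\lfloor n/d^5\rfloor$ nodes. Fix the other profiles so that $\alpha_n\to\alpha$. Since $d\le\eps^{-1}\log n$, we have $|S|\to\infty$ and $dp=d^2/(nL)\to0$.

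Generate the edges that meet $S$ in two stages. For each layer $l$ and each pair $\{i,j\}$ meeting $S$, declare a \emph{trial} independently with probability $dp$. A trial becomes an edge with probability $b_{n,z(l)}(g_i,g_j)/d$. This reproduces \eqref{eq:model}.

Let $\cF$ be generated by the positions of all trials, the edges that do not meet $S$ and, if $\lambda=\infty$, the types. We allow the estimator to use $\cF$. Given $\cF$, the profiles in $S$ and the types are all independent, and the profiles are still uniform. Let $w_l$ be the conditional distribution of $z(l)$. The vectors $w_l$ are i.i.d., independent of the trials, and converge in law to $W$. For $\lambda<\infty$, this follows from \eqref{eq:post} applied to the nodes outside $S$.

\subsubsection{Step 2: Independent nodes}

Call $i\in S$ \emph{free} if it has no trial with another node of $S$ and, when $\lambda<\infty$, each of its trials is the only trial in its layer. The first requirement fails with probability at most $|S|L\,dp\le d^{-3}$. The second fails with probability at most $(nL\,dp)(|S|n\,dp)\le n^2p/d^2\to0$.

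For a free node $i$, let $\xi_i$ be the vector of outcomes of its trials, indexed by pairs $(l,j)$. Given $\cF$ and $g_i=h$, its coordinates are independent Bernoulli variables with means $b_{n,w_l}(h,g_j)/d$. Denote this law by $P_{i,h}$. Moreover, given $\cF$, the pairs $(g_i,\xi_i)$ of the free nodes are independent of each other and of all remaining observations. Indeed, $g_i$ affects no other trial, and the type of a layer used by $i$ is either known or affects no other trial.

For $i\in S$, put
\[
\Phi_i(t)=d^{-2}\sum_{\text{trials }(l,j)\text{ of }i,\ j\notin S}\varphi_t\big(b_{n,w_l}(u,g_j),\,b_{n,w_l}(v,g_j)\big).
\]
Given the vectors $w_l$, its variance is at most $d^{-2}$, and its mean converges in probability to the expectation in \eqref{eq:I}. Thus $\Phi_i(t)\le I+o_P(1)$ for each $t\in(0,1)$. The function $\Phi_i$ is concave and nonnegative on $[0,1]$. For any integer $q\geq 4$, its supremum is therefore at most $(1-2/q)^{-1}\max_{0<j<q}\Phi_i(j/q)$. Hence $\sup_t\Phi_i(t)\le I+o_P(1)$.

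Call $i$ \emph{typical} if it is free, has at most $2d^2$ trials, and satisfies $\sup_t\Phi_i(t)\le I+\eps/2$. This property is $\cF$-measurable, and its probability is the same for all $i\in S$ and tends to one. By Markov's inequality, at least half of the nodes of $S$ are typical with high probability.

\subsubsection{Step 3: The error at one node}

Fix $\cF$ and a typical node $i$. Put $\psi(t)=\log\sum_\xi P_{i,u}(\xi)^{1-t}P_{i,v}(\xi)^t$. Uniformly in $x,y,t\in[0,1]$,
\[
\log\big\{(x/d)^{1-t}(y/d)^t+(1-x/d)^{1-t}(1-y/d)^t\big\}=-\varphi_t(x,y)/d+O(d^{-2}).
\]
Hence $\psi(t)=-d\,\Phi_i(t)+O(1)$. Both laws have full support, so $\psi(0)=\psi(1)=0$, and $\psi'(t)=0$ for some $t\in(0,1)$.

Under the product law proportional to $P_{i,u}^{1-t}P_{i,v}^t$, the variable $\ell=\log(P_{i,v}/P_{i,u})$ has mean $\psi'(t)=0$. Each trial succeeds with probability at most $2/d$, and its outcome changes $\ell$ by at most $1+\log d$. So the variance of $\ell$ is at most $4d(1+\log d)^2$. By Jensen's inequality, with $\EE_t$ denoting expectation under this law,
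\begin{equation}\label{eq:one}
\sum_\xi\min\{P_{i,u}(\xi),P_{i,v}(\xi)\}\ \ge\ e^{\psi(t)}\,\EE_te^{-|\ell|}\ \ge\ \exp\{-(I+\eps/2)d-o(d)\}.
\end{equation}

\subsubsection{Step 4: Counting errors}

For a typical node, let $\delta_i$ be the smaller of the two posterior probabilities of its profile, given $\cF$ and the data. By Step 2, $\delta_i$ depends only on $\cF$ and $\xi_i$. Given $\cF$, these variables are independent, lie in $[0,1]$, and have means equal to half the left side of \eqref{eq:one}. With high probability, their means sum to at least
\[
\Sigma_n=\tfrac14|S|\exp\{-(I+\eps/2)d-o(d)\}\ \gg\ n\exp\{-(I+\eps)d\}\ \ge\ 1 .
\]
By Chebyshev's inequality, $\sum_i\delta_i\ge\Sigma_n/2$ with high probability.

Now fix a relabeling and condition on $\cF$, the data and any randomization of the estimator. Since $u_m\ne v_m$, the events $\{\tilde g_{i,m}\ne g_{i,m}\}$ at the typical nodes have probabilities at least $\delta_i$, and they are independent. By Chebyshev's inequality again, at least $\Sigma_n/4$ of them occur with high probability. A union bound over the finitely many relabelings completes the proof. \qed

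\subsection{Proof of Corollary \ref{cor:alma}}

The bound on the singular values separates the rows of each $B_{n,m}$. Together with the bound on community sizes, it gives $\|P_m\|_F^2\ge cn^2p^2$. The smallest eigenvalue of the Gram matrix is at least $L_m\|P_m\|_F^2/\kappa_0$. Applying this to the coefficients $L_m^{-1/2}$ and $-L_{m'}^{-1/2}$ yields $\|P_m-P_{m'}\|_F^2\ge\|P_m\|_F^2/\kappa_0$. Hence $\theta_n\in\TT(2c_0)$ for some $c_0$ that depends only on the stated constants.

By \eqref{eq:alma}, both $d$ and $\lambda_n$ are at least $c\log^6(n+L)$. Multiplying the two bounds in \eqref{eq:alma} and using $\min(n,L)(n+L)\le2nL$, we get $n^2Lp^2\ge c\log^7(n+L)$. So $\lambda=\infty$, and (C2), (C3) and \eqref{eq:poly} hold.

Take $J=\lceil256/c_0^2\rceil$ and $\sqrt\eta=c_0^4/16$. It suffices to prove the claim along every subsequence that satisfies (C1). Use $t=1/2$ in the proof of Theorem \ref{thm:upper}. By \eqref{eq:layer}, a layer is misclassified with conditional probability at most $Ce^{-c\lambda_n}$. In \eqref{eq:limit}, $W^J$ is the point mass at $Z$, so the expectation is at least $c_0^4/8-\sqrt\eta>0$ by \eqref{eq:class} and \eqref{eq:shift}. Thus, on an event of high probability, a node is misclassified with conditional probability at most $Qe^{-cd}$. Union bounds over layers and nodes finish the proof. \qed

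\subsection{Proofs of auxiliary Lemmas and Propositions}

\begin{proof}[Proof of Lemma \ref{lem:I}]
Let $W,W'$ correspond to $\lambda<\lambda'$. If $\lambda'<\infty$, obtain $N$ from $N'$ by independent thinning. Then $W=\EE(W'\mid N)$, and for $\lambda'=\infty$ this holds by definition. Since $\varphi_t$ is jointly convex, Jensen's inequality gives monotonicity.

Let $0<\lambda<\infty$ and $D_\lambda(u,v)=0$. Then $b_W(u,h)=b_W(v,h)$ almost surely for all $h\in H$. That is,
\[
\sum_m\pi_m\,\PP(N=x\mid Z=m)\,[b_m(u,h)-b_m(v,h)]=0\qquad\text{for all }x .
\]
The $M$ Poisson laws have distinct mean vectors by \eqref{eq:class}. Their generating functions are distinct exponentials, and so are linearly independent. Every bracket thus vanishes, and $u=v$ by \eqref{eq:sep}.
\end{proof}

\begin{proof}[Proof of Lemma \ref{lem:r}]
Given a match, let $\Omega$ be the support of $\gamma$, and view $b_m$ and $b'_m$ as vectors indexed by $\Omega\times\Omega$. By \eqref{eq:class}, each of the two families consists of $M$ distinct vectors.

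(a) Suppose first that the measures $\sum_m\pi_m\delta_{b_m}$ and $\sum_m\pi'_m\delta_{b'_m}$ coincide. After reordering, $b_m'=b_m$ and $\pi_m'=\pi_m$. By \eqref{eq:sep}, two points of $\Omega$ have equal rows in this matrix exactly when they have the same $u_m$, and exactly when they have the same $u'_m$. So the match is trivial.

In a $(2M-1)$-match, the difference of the two measures has at most $2M$ atoms and annihilates all polynomials of degree at most $2M-1$. A product of at most $2M-1$ affine functions isolates any one atom. Hence the difference is zero.

Now let the $b_m$ be linearly independent, and consider a 3-match. We use the whitening argument of \cite{aghkt}. Put $e_m=\sqrt{\pi_m}\,b_m$ and $e'_m=\sqrt{\pi'_m}\,b'_m$. Since $\sum e_m^{\otimes2}=\sum (e'_m)^{\otimes2}$, the two families span the same space, and an inner product that makes the first orthonormal does so for the second. Contract the identity $\sum\pi_m^{-1/2}e_m^{\otimes3}=\sum(\pi'_m)^{-1/2}(e'_m)^{\otimes3}$ with a generic vector. The resulting operator has distinct eigenvalues, so the two bases agree up to order and signs. The coefficients are positive, so the signs are positive and the weights agree. The measures again coincide.

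(b) Consider a 1-match. For $x\in\mathbb R^\Omega$, let $x_m,x'_m\in\mathbb R^{K_m}$ be obtained by summing $x$ over the level sets of $u_m$ and of $u'_m$, respectively. Then \eqref{eq:match} gives
\[
\sum_m\pi_mx_m^TB_my_m=\sum_m\pi'_m(x'_m)^TB'_my'_m\qquad\text{for all }x,y .
\]
Since $H=\cG$, any collection of zero-sum vectors $y_1,\dots,y_M$ arises from some $y$. If all $x'_m$ vanish, then $x$ sums to zero, and nondegeneracy forces all $x_m$ to vanish. Hence the span of the indicators $1\{u_m=k\}$ is contained in the span of the indicators $1\{u'_m=k\}$. The first span has dimension $1+\sum_m(K_m-1)$, and the second has at most this dimension. So they are equal.

Each $1\{u'_m=k\}$ is therefore a function of the form $\sum_jf_j(u_j)$ on the product $\cG$. It takes exactly two values, so exactly one $f_j$ is nonconstant. For fixed $m$, the sets $\{u'_m=k\}$ are nonempty and disjoint, so this index $j=j(m)$ does not depend on $k$. Thus $u'_m$ is a function of $u_{j(m)}$, and $K_m\le K_{j(m)}$. Equality of the spans makes $m\mapsto j(m)$ a permutation, and summing over $m$ gives $K_m=K_{j(m)}$. The match preserves communities, so $r=1$.

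Finally, let $x\in\mathbb R^{\cG}$ be the difference of the indicators of two distinct profiles. Some $x_m$ is a nonzero zero-sum vector, so $x^Tb_\pi y=\sum_m\pi_mx_m^TB_my_m\ne0$ for some $y$. Hence $s=1$.
\end{proof}

The proof of Proposition \ref{prop:init} uses two known results, in which $C$ is an absolute constant.

\smallskip\noindent\emph{\cite[Theorem 2.1]{llv}.} Let $G$ be the adjacency matrix of a graph on $n$ nodes with independent edges of probabilities $p_{ij}$, and let $\Delta=n\max p_{ij}$. With probability at least $1-1/n$, the following holds. If $G'$ is obtained by deleting the edges at any set of at most $10n/\Delta$ nodes, and has maximal degree $\Delta'$, then $\|G'-\EE G\|\le C(\sqrt\Delta+\sqrt{\Delta'})$.

\smallskip\noindent\emph{\cite[Theorem I]{tropp}.} For independent, centered, symmetric random matrices $X_j$ of order at most $n$, where $n\geq 2$,
\[
\EE\Big\|\sum_jX_j\Big\|\le C\sqrt{\log n}\,\Big\|\sum_j\EE X_j^2\Big\|^{1/2}+C\log n\,\big(\EE\max_j\|X_j\|^2\big)^{1/2}.
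\]

\begin{proof}[Proof of Proposition \ref{prop:init}]
\emph{Clustering a matrix.} Let $Y$ be indexed by all nodes or by one half of them. Suppose that, after rescaling, $\|Y-F\|=o_P(n)$, where $F_{ij}=\Gamma(g_i,g_j)$ and $\Gamma$ is a fixed symmetric matrix whose restriction to $H\times H$ has distinct rows. We claim that clustering $Y$ gives an almost pure partition.

The rank-$Q$ approximation $\hat Y$ satisfies $\|\hat Y-F\|_F\le2\sqrt{2Q}\,\|Y-F\|$. Since $F$ has at most $Q$ distinct rows, the matrix $\tilde Y$ of assigned $K$-means centers satisfies $\|\tilde Y-\hat Y\|_F\le C\|F-\hat Y\|_F$. Hence $\|\tilde Y-F\|_F^2=o_P(n^2)$. Rows of $F$ for distinct profiles in $H$ are at least $c\sqrt n$ apart. All but $o_P(n)$ nodes have $g_i\in H$ and $\|\tilde Y_i-F_i\|<c\sqrt n/2$. Two such nodes in one cell have the same profile, which proves the claim.

\emph{Method (i), for $s=1$.} Put $d_1=\omega d=\min(d,\log n)\to\infty$. Since $\omega pL\to0$, the union graph has independent edges with probabilities $\omega p|\cL|\{b_\pi(g_i,g_j)+o(1)\}$, uniformly in $i\neq j$. Also $\Delta\le d_1$. By the Chernoff bound, a degree exceeds $2d_1$ with probability at most $e^{-d_1/3}$. So at most $n/d_1$ nodes are trimmed with high probability, and $\|G'-\EE G\|\le C\sqrt{d_1}$. Dividing by $\omega p|\cL|\asymp d_1/n$, we can apply the claim with $\Gamma=b_\pi$.

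\emph{Method (ii), for $n\sqrt L\,p/\log(n+L)\to\infty$.} The matrix $Y$ is a sum, over $l\in\cL$ and $j\in U'$, of the independent matrices $X=xx^T-\mathrm{diag}(x)$, where $x=A_l(U,j)$. If $x$ has $k$ ones, then $\|X\|\le k$ and $X^2\mathbf 1=(k-1)^2x$. The matrix $\EE X^2$ is symmetric with nonnegative entries, so its norm is at most its largest row sum, which is at most $p(np+n^2p^2)$. Centering can only decrease this matrix in the semidefinite order. By the Chernoff bound, the largest $k$ has $L^2$ norm at most $C(np+\log(nL))$. With $\sigma=n^2Lp^2$, we obtain
\[
\frac{\EE\|Y-\EE Y\|}{\sigma}\le C\Big(\frac{\log n}\sigma+\frac{\log n}d\Big)^{1/2}+C\Big(\frac{\log n}d+\frac{\log n\,\log(nL)}\sigma\Big)\to0,
\]
because $d\ge\sqrt\sigma\gg\log(n+L)$. Off the diagonal, $\EE Y_{ii'}=p^2|\cL||U'|\{\Gamma(g_i,g_{i'})+o(1)\}$, where $p^2|\cL||U'|\asymp\sigma/n$ and
\[
\Gamma(u,v)=\sum_{m,h}\pi_m\alpha_h\,b_m(u,h)\,b_m(v,h).
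\]
By \eqref{eq:sep}, $\Gamma(u,u)-2\Gamma(u,v)+\Gamma(v,v)>0$ for $u\ne v$. So the claim applies to each half. A refinement of an almost pure partition is almost pure, which settles the spectral initialization.

\emph{Exhaustive initialization.} We first show that
\begin{equation}\label{eq:unif}
\max_S\Big|\frac1{|\cL|}\sum_{l\in\cL}\{Y_l(S)-\EE Y_l(S)\}\Big|\to0\quad\text{in probability.}
\end{equation}
Let $\lambda<\infty$. We have $0\le Y_l(S)\le Y_l([n]^4)$, and $\EE Y_l([n]^4)^2\le C\mu_n^{-2}$ by \eqref{eq:fact}. There are at most $16^n$ sets $S$. Symmetrization and the maximal inequality for Rademacher sums bound the expectation of the left side of \eqref{eq:unif} by $C\{n/(L\mu_n^2)\}^{1/2}\le C(d\mu_n)^{-1/2}\to0$.

Let $\lambda=\infty$. Put $X_l=\lambda_n^{-1}\sum_{i\in S_1,j\in S_2}A_l(i,j)$. Define $X_l'$ in the same way from $S_3,S_4$, and $X_l^*$ from $[n],[n]$. All three have means at most 2. For fixed $S_1,S_2$, fixed signs and $\delta\in(0,1)$, Bernstein's inequality gives $\PP\{\sum_l\pm(X_l-\EE X_l)>\delta L\}\le e^{-c\delta^2L\lambda_n}$. Since $L\lambda_n/(n+L)\to\infty$, a union bound over the at most $4^n2^L$ choices shows that $\max_S\sum_l|X_l-\EE X_l|=o_P(L)$. The same holds for $X'_l$. Next, uniformly in $S$, we have $|Y_l(S)-X_lX_l'|\le2X_l^*/\lambda_n$, $\EE Y_l(S)=\EE X_l\,\EE X_l'+o(1)$, and
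\[
|X_lX_l'-\EE X_l\,\EE X_l'|\le3|X_l-\EE X_l|+3|X_l'-\EE X_l'|+(X_l^*)^2\,1\{X_l^*>3\}.
\]
The last term has mean at most $9\,\mathrm{Var}X_l^*\le36/\lambda_n$. This proves \eqref{eq:unif}.

Put $\Gamma_*(u^1,\dots,u^4)=\sum_m\pi_mb_m(u^1,u^2)b_m(u^3,u^4)$. By \eqref{eq:unif}, the true profiles and a grid approximation of $\Gamma_*$ make \eqref{eq:cut} equal to $o_P(1)$. Hence the minimizer $(\chi,\Gamma')$ satisfies
\[
\max_S\ n^{-4}\Big|\sum_{S}\{\Gamma_*(g_{i_1},\dots,g_{i_4})-\Gamma'(\chi(i_1),\dots,\chi(i_4))\}\Big|=o_P(1).
\]
Pass to a subsequence along which $\Gamma'$ and the empirical distribution of $(g_i,\chi(i))$ converge. Suppose that $(u,x)$ and $(v,x)$ both have positive limiting mass. Taking the $S_j$ to be level sets of $(g,\chi)$, we find that $\Gamma_*(u,\cdot)=\Gamma_*(v,\cdot)$ on $H^3$. Evaluating at $(h,u,h)$ and at $(h,v,h)$ and subtracting gives $\sum_m\pi_m[b_m(u,h)-b_m(v,h)]^2=0$ for all $h\in H$. So $u=v$ by \eqref{eq:sep}, and $\chi$ is almost pure.
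\end{proof}

\end{document}
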